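\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{A\!\!}[section]
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Ad}{\mathbb{A}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\cM}{\mathcal{M}^2}
\newcommand{\cH}{\mathcal{H}^2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Hilbert Space-Valued LQ Mean Field Games with\\ Unbounded Control Operators and White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

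\begin{document}
\maketitle

\begin{abstract}
For linear-quadratic (LQ) games in Hilbert spaces with bounded coefficients and trace class noise, Liu and Firoozi proved that a contraction condition yields a unique mean field equilibrium whose feedback laws are $O(1/\sqrt N)$-Nash in the $N$-player game. This paper extends their theorem to every admissible control operator, which allows boundary control and pointwise delays in the control. The noise is cylindrical, and its coefficient depends on the state, the control and the average state. The control-dependent part is Hilbert--Schmidt. The other parts and the drift coupling may be unbounded, with a singularity $t^{-\alpha}$, $\alpha<1/2$, along the semigroup. We first replace the Riccati equation by an identity for a quadratic form on a space of paths. We then give an inequality under which the mean field exists and is unique. Next, we show that every consistent mean field yields an $O(1/N)$-Nash equilibrium in which each agent uses finitely many samples of its own state. This order cannot be improved in general. Finally, admissibility cannot be weakened: for each non-admissible control operator, there is an arbitrarily weakly coupled game whose mean field strategies have a Nash error bounded away from zero.
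\end{abstract}

\section{Introduction}

Mean field game (MFG) theory replaces a game among many similar agents by the control problem of one agent facing an aggregate \cite{HMC,LL}. The replacement is justified by an $\epsilon$-Nash theorem, which says that no agent in the finite game gains much by abandoning the limiting strategy. Liu and Firoozi \cite{LF} proved such a theorem for linear-quadratic (LQ) games in a Hilbert space with dynamics
\begin{equation}\label{dyn}
dx_i=\big(Ax_i+Bu_i+F_1x^{(N)}\big)dt+\big(Dx_i+Eu_i+F_2x^{(N)}+\sigma\big)dW_i,\qquad x_i(0)=\xi_i,
\end{equation}
where $x^{(N)}=\frac1N\sum_{i\le N}x_i$. In their work the noise has trace class covariance, and every operator except $A$ is bounded. Under a contraction condition, the limiting game has a unique equilibrium, and its feedback laws are $\epsilon_N$-Nash with $\epsilon_N=O(1/\sqrt N)$.

These hypotheses leave out several systems that call for a Hilbert space. A control acting on the boundary of a domain gives an unbounded $B$. So does a pointwise delay in the control, as in the interbank model \cite{CFMS,FZ} that motivates \cite{LF}. Space-time white noise is not of trace class. Moreover, an unbounded $B$ may allow a single agent to move the average at negligible cost, so it is not clear that an $\epsilon$-Nash theorem should hold.

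Other work on LQ MFGs in Hilbert spaces reaches arbitrary horizons under sign conditions, and treats cylindrical additive noise, common noise and the master equation \cite{FGG,GR,LF2}. In all three papers $B$ is bounded. The interbank model is analysed directly in \cite{CFMS,FZ}, and games with a Volterra structure are studied in \cite{ANV,FMP}. In finite dimensions, Huang and Yang \cite{HY} obtained the rate $O(1/N)$ when two Riccati equations are solvable.

For a single agent, stochastic Riccati theory is available for parabolic boundary control \cite{Fl}, for control operators with singular estimates \cite{HLLMT}, and for white noise with bounded $B$ \cite{HT}. For a general admissible $B$, the usual Riccati equation can fail even without noise \cite{WZ}. We are not aware of an $\epsilon$-Nash theorem for this class. Our contributions are as follows. Items (i)--(iii) assume that $B$ is admissible, that the other coefficients satisfy A\ref{a2}, and that the initial states are i.i.d.\ and square integrable.

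\begin{itemize}
\item[(i)] We solve the control problem of a representative agent, under continuous or sampled observation, without a Riccati equation (Theorem \ref{opt}).
\item[(ii)] We give an inequality that ensures a unique mean field (Theorem \ref{fix}). It holds for weak coupling, and for every horizon when the coupling is monotone and confined to the costs. For short horizons it holds below an explicit threshold, at which uniqueness can fail (Proposition \ref{feas}).
\item[(iii)] We prove that every consistent mean field gives an $O(1/N)$-Nash equilibrium against deviations with full information (Theorem \ref{main}). The agents need only apply bounded affine maps to finitely many samples of their own states. With continuous observation and the coefficients of \cite{LF}, our strategies are those of \cite{LF}, so the $\epsilon$-Nash theorem of that paper is a special case.
\item[(iv)] We show that admissibility is the exact condition on $B$, among operators with values in the extrapolation space, for this conclusion to hold for all costs (Theorem \ref{nec}). An example shows that the order $1/N$ is optimal (Proposition \ref{low}).
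\end{itemize}

Several tools are borrowed. Writing optimal controls as projections is standard in deterministic boundary control \cite{FLT}. Monotone iteration for stochastic Riccati equations goes back to Wonham \cite{Wo}, and Lemma \ref{stab} uses Datko's argument \cite{Da}. The energy estimate behind (ii) is the familiar monotonicity argument for forward-backward systems.

Section \ref{s2} states the assumptions and introduces the path space. Section \ref{s3} treats the coupled state equations. Section \ref{s4} studies the limiting game, proves the $\epsilon$-Nash theorem and shows that it is sharp. Section \ref{s5} gives examples and an extension.

\section{Preliminaries in Infinite-Dimensional Stochastic Calculus}\label{s2}

\subsection{Notations and Basic Definitions}

Let $H,U,V$ be real separable Hilbert spaces and let $\T=[0,T]$. We write $\cL$ and $\cL_2$ for spaces of bounded and Hilbert--Schmidt operators, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. We fix a filtration $(\mathcal F_t)$ satisfying the usual conditions. The $W_i$ are independent cylindrical Wiener processes on $V$, adapted to it, whose increments after $t$ are jointly independent of $\mathcal F_t$. The spaces $\cM$ and $\cH$ consist of progressively measurable processes, with values in $U$ and $H$ respectively, for which
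\[
|u|_{\cM}^2=\E\int_0^T|u(t)|^2dt<\infty,\qquad |x|_{\cH}^2=\sup_{t\in\T}\E|x(t)|^2<\infty .
\]
We drop subscripts on norms when the space is clear.

The operator $A$ generates a $C_0$-semigroup $S$ on $H$. The extrapolation space $H_{-1}$ is the completion of $H$ for the norm $|(\lambda_0-A)^{-1}x|$, with $\lambda_0$ in the resolvent set, and $S$ extends to it. For large $\lambda$, the operator $R_\lambda=\lambda(\lambda-A)^{-1}$ maps $H_{-1}$ into $H$. On $H$, both $R_\lambda$ and $R_\lambda^*$ are uniformly bounded and tend strongly to $I$ as $\lambda\to\infty$.

\begin{definition}[Admissible Control Operator]
For $B\in\cL(U,H_{-1})$ put $\Phi v(t)=\int_0^tS(t-s)Bv(s)\,ds$. We call $B$ admissible if $\Phi v(T)\in H$ for every $v\in L^2(\T;U)$.
\end{definition}

We recall the following facts from \cite[Section 4.2]{TW}. Admissibility does not depend on $T$. If $B$ is admissible, then $\Phi v\in C(\T;H)$, and the best constant $\beta_t$ in
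\[
|\Phi v(t)|\le\beta_t\,|v|_{L^2(0,t;U)}
\]
is finite and nondecreasing in $t$. We set $\beta_0=\lim_{t\downarrow0}\beta_t$. It vanishes when $B\in\cL(U,H)$, but not in general.

\subsection{Controlled Linear SDEs with Unbounded Coefficients}

For $u\in\cM$, $m\in\cH$ and $\xi_i\in L^2(\Omega,\mathcal F_0;H)$, consider
\begin{equation}\label{sde}
dx=(Ax+Bu+F_1m)\,dt+(Dx+Eu+F_2m+\sigma)\,dW_i,\qquad x(0)=\xi_i .
\end{equation}

\begin{assumption}\label{a1}
The operator $B\in\cL(U,H_{-1})$ is admissible.
\end{assumption}

\begin{assumption}\label{a2}
We have $F_1\in\cL(H,H_{-1})$, $D,F_2\in\cL(H,\cL_2(V,H_{-1}))$, $\sigma\in\cL_2(V,H_{-1})$ and $E\in\cL(U,\cL_2(V,H))$. There are $c>0$ and $\alpha\in[0,1/2)$ such that, for $0<t\le T$ and $x\in H$,
\[
|S(t)F_1x|+\|S(t)Dx\|_2+\|S(t)F_2x\|_2\le c\,t^{-\alpha}|x|,\qquad \|S(t)\sigma\|_2\le c\,t^{-\alpha},
\]
where the norms are those of $H$ and $\cL_2(V,H)$.
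\end{assumption}

Both assumptions are in force unless stated otherwise. The model of \cite{LF} satisfies them with $\alpha=0$, once the square root of the noise covariance is absorbed into $D,E,F_2,\sigma$. Constants $C$ may depend on the data and on the chosen mean field. They never depend on $N$, on a control, or on the observation set $\p$ introduced in Section \ref{lim}.

Put $k(t)=t^{-2\alpha}$ and $(k*f)(t)=\int_0^tk(t-s)f(s)\,ds$, so that $k*k\le Ck$ on $(0,T]$. By \emph{Gr\"onwall's inequality} we mean the following consequence of \cite[Lemma 7.1.1]{He}. If $f,\varphi\ge0$ are integrable and $f\le\varphi+C_0\,k*f$ almost everywhere, then $k*f\le C\,k*\varphi$ everywhere.

Define
\[
\cG_i(x,u,m)(t)=\Phi u(t)+\int_0^tS(t-s)F_1m\,ds+\int_0^tS(t-s)(Dx+Eu+F_2m)\,dW_i(s).
\]
The assumptions and the It\^o isometry give
\begin{equation}\label{basic}
\E|\cG_i(x,u,m)(t)|^2\le C\,\E\int_0^t|u|^2ds+C\,\big(k*\E[\,|x|^2+|m|^2]\big)(t).
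\end{equation}
Hence $x\mapsto\cG_i(x,0,0)$ is a contraction for the norm $(\sup_te^{-\lambda t}\E|x(t)|^2)^{1/2}$ when $\lambda$ is large. For every $z\in\cH$, the equation $x=z+\cG_i(x,u,m)$ therefore has a unique solution in $\cH$, and
\begin{equation}\label{single}
|x|\le C(|z|+|u|+|m|).
\end{equation}
The mild solution of \eqref{sde} is the solution for $z=z_i^0$, where $z_i^0(t)=S(t)\xi_i+\int_0^tS(t-s)\sigma\,dW_i(s)$.

\subsection{The Path Space}

Let $\mu(dt)=k(T-t)\,dt+\delta_T(dt)$, and set
\[
\Y=L^2(\T,\mu;H),\qquad \UU=L^2(\T;U),\qquad \X=\Y\times\UU .
\]
We call the two components of $(y,v)\in\X$ its state and its control. Put $Lv=(\Phi v,v)$, and introduce the closed subspaces
\[
\X_s=\{Lv:\ v\in\UU,\ v=0\text{ on }[0,s]\},\qquad s\in\T.
\]
For $s<T$, the free motion started from $h$ at time $s$ is
\[
O_sh=\big(\one_{(s,T]}\,S(\cdot-s)h,\ 0\big).
\]
We use it for those $h\in H_{-1}$ such that $S(t)h\in H$ for $t>0$ and $O_sh\in\X$. It acts on operators defined on $V$ by composition. Since
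\begin{equation}\label{kk}
\int_{(s,T]}k(t-s)\,\mu(dt)=(k*k+k)(T-s)\le Ck(T-s),
\end{equation}
A\ref{a2} implies, for $x\in H$ and $u\in U$,
\begin{equation}\label{Obd}
\begin{gathered}
|O_sF_1x|^2+\|O_sDx\|_2^2+\|O_sF_2x\|_2^2\le Ck(T-s)|x|^2,\\
\|O_s\sigma\|_2^2\le Ck(T-s),\qquad \|O_sEu\|_2\le C|u|,\qquad |O_sx|\le C|x|.
\end{gathered}
\end{equation}

Let $\Ad$ be the closed subspace of those $X\in L^2(\Omega;\X)$ for which $\one_{[0,t]}X$ is $\mathcal F_t$-measurable for every $t$. Its elements have progressively measurable representatives, and $\cH\times\cM$ maps continuously into it. An element $X=(x,u)\in\Ad$ is a state--control pair for \eqref{sde} if and only if
\begin{equation}\label{path}
X-O_0\xi_i-\int_0^TO_s\big(F_1m\,ds+(Dx+Eu+F_2m+\sigma)\,dW_i(s)\big)\in\X_0\quad\text{a.s.}
\end{equation}
Indeed, by the stochastic Fubini theorem \cite[Chapter 4]{DZ}, \eqref{path} says that the mild equation holds $\mu$-almost everywhere. Gr\"onwall's inequality then identifies $x$ with the solution in $\cH$.

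\section{Coupled Controlled Stochastic Evolution Equations}\label{s3}

The following theorem allows each control to respond to the average state. It provides both the well-posedness of the game and the estimates used later.

\begin{theorem}[Well-Posedness, Uniformly in $N$]\label{coup}
Let $\Theta_1,\dots,\Theta_N:\cH\to\cM$ be linear maps such that
\begin{equation}\label{causal}
\E\int_0^t|\Theta_im|^2ds\le C_0\,(k*\E|m|^2)(t),\qquad t\in\T,\quad m\in\cH .
\end{equation}
For all $z_1,\dots,z_N\in\cH$, the system
\begin{equation}\label{sys}
x_i=z_i+\cG_i\big(x_i,\Theta_ix^{(N)},x^{(N)}\big),\qquad 1\le i\le N,
\end{equation}
has a unique solution in $(\cH)^N$. With $C$ depending also on $C_0$,
\[
|x^{(N)}|^2\le\frac CN\sum_{l=1}^N|z_l|^2,\qquad |x_i|\le C\big(|z_i|+|x^{(N)}|\big).
\]
\end{theorem}

\begin{proof}
For $\mathbf x\in(\cH)^N$ put $f_{\mathbf x}(t)=\frac1N\sum_i\E|x_i(t)|^2$, so that $\E|x^{(N)}(t)|^2\le f_{\mathbf x}(t)$. Let $\mathbf x'$ have components $\cG_i(x_i,\Theta_ix^{(N)},x^{(N)})$. By \eqref{basic} and \eqref{causal}, $f_{\mathbf x'}\le C\,k*f_{\mathbf x}$. Choose $\lambda$ with $C\int_0^Te^{-\lambda t}k(t)\,dt\le1/4$. Then $\mathbf x\mapsto\mathbf x'$ has norm at most $1/2$ for the norm $(\sup_te^{-\lambda t}f_{\mathbf x}(t))^{1/2}$. This gives existence, uniqueness and the first bound. The second follows from \eqref{single} and \eqref{causal}.
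\end{proof}

\section{Hilbert Space-Valued LQ Mean Field Games}\label{s4}

\subsection{$N$-Player Game}

The states obey \eqref{dyn}, and each agent may choose any control in $\cM$. In particular, a deviating agent has access to the whole filtration. The states are well defined by Theorem \ref{coup}, applied with $\Theta_i=0$ and $z_i=z_i^0+\cG_i(0,u_i,0)$.

\begin{assumption}\label{a3}
The $\xi_i\in L^2(\Omega,\mathcal F_0;H)$ are i.i.d., with mean $\bar\xi$.
\end{assumption}

We assume A\ref{a3} from now on. As in \cite{LF}, agent $i$ minimizes
\[
J_i^{[N]}=\E\int_0^T\Big(\big|M^{\frac12}(x_i-\widehat F_1x^{(N)})\big|^2+|u_i|^2\Big)dt+\E\big|G^{\frac12}\big(x_i(T)-\widehat F_2x^{(N)}(T)\big)\big|^2,
\]
where $M,G,\widehat F_1,\widehat F_2\in\cL(H)$ and $M,G$ are self-adjoint and nonnegative. Define a bounded quadratic form on $\X$ by
\[
\q^0(y,v)=\int_0^T\big(\langle My,y\rangle+|v|^2\big)dt+\langle Gy(T),y(T)\rangle .
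\]
For a path $m$, let $Y_m\in\X$ have control zero and state equal to $\widehat F_1m(t)$ for $t<T$ and to $\widehat F_2m(T)$ at $T$. With $X_i=(x_i,u_i)$, we then have
\[
J_i^{[N]}=\E\,\q^0\big(X_i-Y_{x^{(N)}}\big).
\]
Square brackets, as in $\q^0[X,X']$, denote the symmetric bilinear form of a quadratic form. Forms on $\X$ are extended to $\cL_2(V,\X)$ by summation over an orthonormal basis of $V$.

\subsection{Limiting Game}\label{lim}

Given $g\in C(\T;H)$, a representative agent controls \eqref{sde} with $m=g$ and minimizes $J^g(u)=\E\,\q^0(X-Y_g)$, where $X=(x,u)$. We call $g$ a \emph{consistent mean field} if the state that is optimal over $\cM$ has mean $g$.

We treat continuous and sampled observation together. An \emph{observation set} $\p$ is either $\T$ or a partition $\{0=t_0<\dots<t_n=T\}$. Let
\[
\tau(s)=\min\{t\in\p:t\ge s\}
\]
be the first time at which the agent can react to a disturbance occurring at $s$. Let $\mathcal U^\p\subset\cM$ be the closed span of the controls that, for some $a\in\p$, are $\mathcal F_a$-measurable and vanish on $[0,a]$. Since simple processes are dense, $\mathcal U^\T=\cM$.

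\subsubsection{A Quadratic Form in Place of the Riccati Equation}

Let $\q\ge\q^0$ be a bounded quadratic form on $\X$. Then $\q[Lv,Lw]$ is an inner product on $\UU$ equivalent to the usual one. Hence $\q$ has a unique minimizer $P_sX$ on $X+\X_s$, characterized by
\begin{equation}\label{proj}
P_sX-X\in\X_s,\qquad \q[P_sX,Z]=0\quad\text{for all }Z\in\X_s .
\end{equation}
The map $P_s$ is linear. If $P_sX-X=Lv$, then $|v|^2\le\q(Lv)\le\q(X)$, so $\|P_s\|$ is bounded in terms of $\beta_T$ and the bound of $\q$. Moreover, $-v$ is the orthogonal projection onto $L^2(s,T;U)$, for the new inner product, of the vector representing $w\mapsto\q[X,Lw]$. Thus $s\mapsto P_s$ is strongly continuous.

\begin{theorem}[Riccati Form]\label{form}
For every observation set there is a quadratic form $\q$ on $\X$, with $\q^0\le\q\le C|\cdot|^2$, such that
\begin{equation}\label{ric}
\q(y,v)=\q^0(y,v)+\int_0^T\pi_s\big(Dy(s)+Ev(s)\big)ds,\qquad \pi_s(\zeta):=\q\big(P_{\tau(s)}O_s\zeta\big).
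\end{equation}
\end{theorem}

\begin{proof}
Let $\q^{n+1}$ be the right side of \eqref{ric}, computed from $\q^n$ and its maps $P^n_s$. By \eqref{Obd},
\begin{equation}\label{Nbd}
\int_0^T\|O_s(Dy(s)+Ev(s))\|_2^2\,ds\le C|(y,v)|_\X^2,
\end{equation}
so each $\q^n$ is a bounded quadratic form. The minimum of a form over $X+\X_s$ increases with the form. Hence $\q^n\le\q^{n+1}$ by induction.

To bound the sequence, set $a_n(s)=\sup_{|x|\le1}\q^n(O_sDx)$, which is integrable by \eqref{Obd}. Since $\q^n(P^n_sX)\le\q^n(X)$,
\begin{equation}\label{free}
\q^n(y,0)\le\q^{n+1}(y,0)\le\q^0(y,0)+\int_0^Ta_n(t)|y(t)|^2dt .
\end{equation}
Apply this to the columns of $O_sDx$ and sum. We obtain
\[
a_n(s)\le Ck(T-s)+c^2\int_s^Tk(t-s)\,a_n(t)\,dt .
\]
Gr\"onwall's inequality in reversed time gives $a_n(s)\le Ck(T-s)$, uniformly in $n$. By \eqref{free}, $\q^n(y,0)\le C|y|_\Y^2$. The columns of $O_s\zeta$ have control zero, so \eqref{Nbd} now gives $\q^{n+1}\le C|\cdot|_\X^2$. Therefore $\q=\lim_n\q^n$ is a bounded quadratic form.

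It remains to pass to the limit in the minima. Fix $s$ and $X$. The sequence $P_s^nX$ is bounded, so it has a weak limit point $X'\in X+\X_s$. Weak lower semicontinuity and monotonicity give $\q^l(X')\le\lim_n\q^n(P_s^nX)$ for every $l$. Thus
\[
\q(P_sX)\le\q(X')\le\lim_n\q^n(P^n_sX)\le\q(P_sX).
\]
Monotone convergence yields \eqref{ric}.
\end{proof}

From now on $\q$, $P_s$ and $\pi_s$ are those just constructed. They depend on $\p$, but not on $F_1,F_2,\widehat F_1,\widehat F_2$ or $\sigma$. For $t<T$, let $\Psi_t\in\cL(H,\UU)$ send $h$ to the control of $P_tO_th$.

By \eqref{ric}, $\q$ is local in time: $\q[X,Z]=\q[\one_{(t,T]}X,Z]$ whenever $Z$ vanishes on $[0,t]$. Combined with \eqref{proj}, this gives a principle of optimality. For $X\in\X$ and $h\in H$,
\begin{equation}\label{bell}
\q[X,\cdot]=0\text{ on }\X_t\quad\text{and}\quad\one_{(t,T]}X\in O_th+\X_t\quad\Longrightarrow\quad\one_{(t,T]}X=P_tO_th .
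\end{equation}

The control enters the noise, and the noise in turn determines the control. This loop is described by the operator
\[
\Lambda_i(x,u)=\int_0^TP_{\tau(s)}O_s\big(Dx(s)+Eu(s)\big)\,dW_i(s).
\]
It maps $\Ad$ boundedly into itself, by \eqref{Nbd} and because paths in the range of $P_{\tau(s)}O_s$ vanish on $[0,s]$. When $\beta_0>0$, these bounds do not make $\Lambda_i$ small on short intervals. We use \eqref{ric} instead.

\begin{lemma}[Stability of the Closed Loop]\label{stab}
We have $\sum_{n\ge0}\|\Lambda_i^n\|\le C$. In particular, $I-\Lambda_i$ is invertible on $\Ad$.
\end{lemma}

\begin{proof}
The It\^o isometry and \eqref{ric} give, for $X\in\Ad$,
\begin{equation}\label{diss}
\E\,\q(\Lambda_iX)=\E\,\q(X)-\E\,\q^0(X).
\end{equation}
Write $(x_n,u_n)=\Lambda_i^nX$. Summing \eqref{diss} along the orbit yields $\sum_n|u_n|_{\cM}^2\le\E\,\q(X)\le C|X|^2$. Since $P_s-I$ takes values in $\X_0$,
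\[
x_{n+1}(t)=\Phi u_{n+1}(t)+\int_0^tS(t-s)(Dx_n+Eu_n)\,dW_i(s)
\]
for $\mu$-almost every $t$. Hence each partial sum $f=\sum_{n\le l}\E|x_n|^2$ satisfies $f\le\varphi+C\,k*f$ $\mu$-almost everywhere, where $\varphi(t)=\E|x_0(t)|^2+C|X|^2$. Gr\"onwall's inequality gives $f\le\varphi+C\,k*\varphi$. Integrating against $\mu$ and using \eqref{kk}, we find
\[
\sum_{n\ge0}|\Lambda_i^nX|^2\le C_1|X|^2 .
\]
In particular $\|\Lambda_i^n\|^2\le C_1$. It follows that $n|\Lambda_i^nX|^2\le C_1\sum_{l=1}^n|\Lambda_i^lX|^2\le C_1^2|X|^2$. Thus $\|\Lambda_i^n\|\le1/2$ once $n\ge4C_1^2$, and the norms decay geometrically.
\end{proof}

\subsubsection{Optimal Control of Individual Agents}

For $g\in C(\T;H)$, define a bounded linear functional on $\X$ by
\[
\ell_g(y,v)=\int_0^T\pi_s[F_2g+\sigma,\,Dy+Ev]\,ds-\q^0[Y_g,(y,v)].
\]
By the Riesz representation theorem there is a unique
\begin{equation}\label{mean}
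\bar X_g\in O_0\bar\xi+\int_0^TO_sF_1g\,ds+\X_0\quad\text{such that}\quad\q[\bar X_g,Z]+\ell_g(Z)=0\ \text{ for all }Z\in\X_0 .
\end{equation}

\begin{theorem}[Optimal Control Law]\label{opt}
The equation
\begin{equation}\label{law}
X=\bar X_g+P_0O_0(\xi_i-\bar\xi)+\int_0^TP_{\tau(s)}O_s\Sigma(s)\,dW_i(s),\qquad\Sigma=Dx+Eu+F_2g+\sigma,
\end{equation}
has a unique solution $X=(x,u)\in\Ad$. It is a state--control pair adapted to $(\xi_i,W_i)$, and $\E X=\bar X_g$. The control $u$ is the unique minimizer of $J^g$ over $\mathcal U^\p$. Moreover,
\begin{equation}\label{foc}
\E\,\q^0[X-Y_g,(y,v)]=0\qquad\text{whenever }v\in\mathcal U^\p\text{ and }y=\cG_i(y,v,0).
\end{equation}
\end{theorem}

\begin{proof}
Existence and uniqueness follow from Lemma \ref{stab}, and the Neumann series shows that $X$ is adapted to $(\xi_i,W_i)$. By \eqref{path} and \eqref{proj}, $X$ is a state--control pair. Taking expectations gives $\E X=\bar X_g$. For a partition, the part of the integral over $(t_{l-1},t_l]$ has an $\mathcal F_{t_l}$-measurable control that vanishes on $[0,t_l]$. Hence $u\in\mathcal U^\p$.

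Let $Z=(y,v)$ be as in \eqref{foc} and put $\zeta=Dy+Ev$. Then $Z=Lv+I'$ with $I'=\int_0^TO_s\zeta\,dW_i$. Write $X=X^0+I''$, where $I''$ is the stochastic integral in \eqref{law}. By \eqref{ric},
\[
\q^0[X-Y_g,Z]=\big(\q[X^0,Z]+\ell_g(Z)\big)+\q[I'',Lv]+\Big(\q[I'',I']-\int_0^T\pi_s[\Sigma,\zeta]\,ds\Big).
\]
We show that each of the three terms has mean zero.

The functional $\q[X^0,\cdot]+\ell_g$ vanishes at $Lv$, by \eqref{proj} and \eqref{mean}. It is $\mathcal F_0$-measurable, so its value at $I'$ has mean zero.

For the second term we may assume, by density, that $v$ is $\mathcal F_a$-measurable and vanishes on $[0,a]$, with $a\in\p$. For $s\le a$ we have $\tau(s)\le a$, so the part of $I''$ over $[0,a]$ is $\q$-orthogonal to $\X_a$, which contains $Lv$. The remaining part has zero conditional mean given $\mathcal F_a$.

For the third term, the It\^o isometry and \eqref{proj} give
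\[
\E\,\q[I'',I']=\E\int_0^T\q[P_{\tau(s)}O_s\Sigma,O_s\zeta]\,ds=\E\int_0^T\pi_s[\Sigma,\zeta]\,ds .
\]
This proves \eqref{foc}. Consequently $J^g(u+v)-J^g(u)=\E\,\q^0(Z)\ge|v|^2$ for $v\in\mathcal U^\p$.
\end{proof}

\subsubsection{Fixed-Point Problem}

Here $\p=\T$. Let $\mathcal Vg(t)=\int_0^tS(t-s)F_1g(s)\,ds$. By A\ref{a2}, this operator is a contraction on $C(\T;H)$ for an exponentially weighted norm, so $I-\mathcal V$ is invertible.

By Theorem \ref{opt}, $\bar x$ is consistent exactly when $\bar X_{\bar x}=(\bar x,\bar u)$ for some $\bar u\in\UU$. By \eqref{ric} and \eqref{mean}, this means that
\begin{equation}\label{c1}
\bar x=(I-\mathcal V)^{-1}\big(S(\cdot)\bar\xi+\Phi\bar u\big)
\end{equation}
and that, for every $v\in\UU$ and $z=\Phi v$,
\begin{multline}\label{c2}
\int_0^T\Big(\langle\bar u,v\rangle+\langle M(I-\widehat F_1)\bar x,z\rangle+\pi_t\big[(D+F_2)\bar x+E\bar u+\sigma,\,Dz+Ev\big]\Big)dt\\
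+\langle G(I-\widehat F_2)\bar x(T),z(T)\rangle=0 .
\end{multline}
Let $\gamma_1,\gamma_2$ be the least nonnegative numbers such that, for all $x\in H$,
\[
\langle M(I-\widehat F_1)x,x\rangle\ge-\gamma_1|x|^2,\qquad\langle G(I-\widehat F_2)x,x\rangle\ge-\gamma_2|x|^2 .
\]
Define also the nonnegative constants
\begin{gather*}
\kappa=T\|M(I-\widehat F_1)\|+\|G(I-\widehat F_2)\|,\qquad\rho=\|(I-\mathcal V)^{-1}\mathcal V\|,\\
d_1^2=\int_0^T\sup_{|x|\le1}\pi_t(Dx)\,dt,\qquad d_2^2=\int_0^T\sup_{|x|\le1}\pi_t(F_2x)\,dt,\qquad d_3^2=\sup_{t<T,\ |u|\le1}\pi_t(Eu).
\end{gather*}
They are finite by \eqref{Obd}.

\begin{theorem}[Unique Mean Field]\label{fix}
There is exactly one consistent mean field if
\begin{equation}\label{cond}
\beta_T^2\,(T\gamma_1+\gamma_2+\kappa\rho)+\beta_T\,(\beta_Td_1+d_3)\big(\rho d_1+(1+\rho)d_2\big)<1 .
\end{equation}
\end{theorem}

\begin{proof}
Insert \eqref{c1} into \eqref{c2}. The left side becomes $\mathfrak a(\bar u,v)$ plus a bounded linear functional of $v$, where $\mathfrak a$ is the bounded bilinear form obtained for $\bar\xi=0$ and $\sigma=0$. In $\mathfrak a(v,v)$ we have $\bar x=z+r$, with $\sup_t|z|\le\beta_T|v|$ and $\sup_t|r|\le\rho\beta_T|v|$. The terms containing $M$ and $G$ sum to at least $-\beta_T^2(T\gamma_1+\gamma_2+\kappa\rho)|v|^2$. The term containing $\pi$ equals
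\[
\int_0^T\pi_t(Dz+Ev)\,dt+\int_0^T\pi_t[Dr+F_2\bar x,\,Dz+Ev]\,dt .
\]
The first integral is nonnegative. By the Cauchy--Schwarz inequality, the second is at least $-\beta_T(\rho d_1+(1+\rho)d_2)(\beta_Td_1+d_3)|v|^2$. Thus \eqref{cond} makes $\mathfrak a$ coercive, and the Lax--Milgram theorem applies.
\end{proof}

\begin{proposition}[Feasibility]\label{feas}
Condition \eqref{cond} holds in each of the following cases.
\begin{itemize}
\item[(i)] $T$ is arbitrary, $F_1=F_2=0$ and $\gamma_1=\gamma_2=0$.
\item[(ii)] $T$ is arbitrary, $D=E=0$ and $\widehat F_1=\widehat F_2=I$.
\item[(iii)] $T$ is fixed, and $F_1,F_2,\widehat F_1,\widehat F_2$ are multiplied by a sufficiently small number.
\item[(iv)] $\beta_0^2\gamma_2<1$, and $T$ is sufficiently small.
\end{itemize}
There is a game with $\beta_0^2\gamma_2=1$ that has infinitely many consistent mean fields for every $T>0$.
\end{proposition}

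\begin{proof}
In (i) and (ii) the left side of \eqref{cond} is zero. In (iii), the numbers $\gamma_1,\gamma_2,\rho,d_2$ tend to zero with the multiplier, while the others stay bounded. For (iv), note that the constants in \eqref{Obd} and Theorem \ref{form} remain valid when $T$ decreases. Hence $d_1^2+d_2^2\le CT^{1-2\alpha}$, $d_3\le C$ and $\rho\le CT^{1-\alpha}$. The left side of \eqref{cond} therefore tends to $\beta_0^2\gamma_2$ as $T\downarrow0$.

For the last claim, take the right shift on $H=L^2(0,\infty)$ with scalar control at the inflow boundary, so that $\Phi v(T)=v(T-\cdot)\one_{(0,T)}$. The map $v\mapsto\Phi v(T)$ is an isometry, and its range is orthogonal to that of $S(T)$. Let $G=I$, $\widehat F_2=2I$ and $M=D=E=F_1=F_2=0$. Then $\beta_0=\gamma_2=1$, and \eqref{c2} reads $\langle\bar u,v\rangle-\langle\bar u,v\rangle=0$. Every $\bar u\in\UU$ is a solution.
\end{proof}

\subsubsection{Nash Equilibrium}

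Fix a consistent mean field $\bar x$. One exists, and is unique, under \eqref{cond}. In the setting of \cite{LF}, the same is true under the contraction condition of \cite[Section 4.2.3]{LF}. Neither condition is used below.

Let $X_i^\p=(x_i^\p,u_i^\p)$ solve \eqref{law} with $g=\bar x$, and let $\bar X^\p=(\bar x^\p,\bar u^\p)$ be its mean. For $\p=\T$ we write $X_i^\circ=(x_i^\circ,u_i^\circ)$, whose mean is $(\bar x,\bar u)$. The controls $u_i^\circ$ are best responses to $\bar x$ and reproduce it, so they form a Nash equilibrium of the limiting game. The loss due to sampling is
\[
\omega(\p)=J^{\bar x}(u_i^\p)-J^{\bar x}(u_i^\circ),
\]
which depends on neither $i$ nor $N$.

\begin{lemma}[Sampling Loss]\label{samp}
We have $|u_i^\p-u_i^\circ|^2+|x_i^\p-x_i^\circ|^2\le C\omega(\p)$. Moreover $\omega(\T)=0$, and $\omega(\p)\to0$ as the mesh of the partition $\p$ tends to zero.
\end{lemma}

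\begin{proof}
The last line of the proof of Theorem \ref{opt}, for the observation set $\T$, gives $|u_i^\p-u_i^\circ|^2\le\omega(\p)$. The bound on the states follows from \eqref{single}. If the mesh is $\delta$, the delayed control $\one_{(\delta,T]}u_i^\circ(\cdot-\delta)$ belongs to $\mathcal U^\p$. It tends to $u_i^\circ$ in $\cM$ as $\delta\to0$, and $J^{\bar x}$ is continuous.
\end{proof}

\subsection{$\epsilon$-Nash Equilibrium}

In the $N$-player game put $e=x^{(N)}-\bar x$ and $\Sigma_i=Dx_i+Eu_i+F_2x^{(N)}+\sigma$. We say that agent $i$ \emph{follows the rule $\p$} if $X_i=(x_i,u_i)$ satisfies
\begin{equation}\label{rule}
X_i=\bar X^\p+P_0O_0(\xi_i-\bar\xi)+\int_0^TP_{\tau(s)}O_s\big(F_1e\,ds+\Sigma_i\,dW_i(s)\big).
\end{equation}
The integrator is the residual $dx_i-(Ax_i+Bu_i+F_1\bar x)\,dt$ of the agent's own dynamics. We first show that the rule determines an outcome, and then write it as a state feedback.

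\begin{lemma}[Outcome of the Rule]\label{out}
Given the state equation, \eqref{rule} is equivalent to $u_i=u_i^\p+\Theta_ie$, where the $\Theta_i$ are linear and satisfy \eqref{causal} with a constant independent of $i$, $N$ and $\p$. If some agents follow the rule and the others use given controls in $\cM$, the game has a unique outcome.
\end{lemma}

\begin{proof}
Subtracting \eqref{law} shows that \eqref{rule} is equivalent to
\[
X_i-X_i^\p=(I-\Lambda_i)^{-1}\int_0^TP_{\tau(s)}O_s\big(F_1e\,ds+F_2e\,dW_i(s)\big).
\]
For $e\in\cH$, let $\Theta_ie$ be the control of the right side. The pair $X_i$ defined by this formula satisfies \eqref{path} with $m=\bar x+e$. Since a control determines its state, the equivalence follows.

The part of the integral over $(t,T]$ is a path vanishing on $[0,t]$, and $\Lambda_i$ preserves this property. That part therefore does not affect $\Theta_ie$ on $[0,t]$. By Lemma \ref{stab} and \eqref{Obd},
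\[
\E\int_0^t|\Theta_ie|^2ds\le C\int_0^tk(T-s)\,\E|e(s)|^2ds\le C\,(k*\E|e|^2)(t).
\]
Now apply Theorem \ref{coup}. For a follower take $z_i=z_i^0+\cG_i(0,u_i^\p-\Theta_i\bar x,0)$. For any other agent take $z_i=z_i^0+\cG_i(0,u_i,0)$ and replace $\Theta_i$ by zero.
\end{proof}

For $\p=\T$ and $t<T$, define $\Pi(t)\in\cL(H)$, $K(t)\in\cL(U)$ and $\Delta(t)\in\cL(H,U)$ by
\begin{gather*}
\langle\Pi(t)h,h'\rangle=\q[P_tO_th,O_th'],\qquad\langle\Delta(t)h,u\rangle=\pi_t[Dh,Eu],\\
\langle K(t)u,u'\rangle=\langle u,u'\rangle+\pi_t[Eu,Eu'].
\end{gather*}
Then $K\ge I$. By \eqref{Obd}, $\Pi$ and $K$ are uniformly bounded and $\|\Delta(t)\|^2\le Ck(T-t)$.

\begin{proposition}[Feedback Form]\label{feed}
Suppose that agent $i$ follows the rule $\p$, whatever the other agents do.
\begin{itemize}
\item[(i)] If $\p$ is a partition, then
\begin{equation}\label{fb1}
u_i=\bar u^\p+\Psi_{t_r}\big(x_i(t_r)-\bar x^\p(t_r)\big)\quad\text{on }(t_r,t_{r+1}],\qquad 0\le r<n .
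\end{equation}
Conversely, this feedback law produces the outcome of Lemma \ref{out}.
\item[(ii)] If $\p=\T$, then, with the limit taken in $\cM$,
\begin{equation}\label{fb2}
u_i=\bar u-\lim_{\lambda\to\infty}K^{-1}\big((R_\lambda B)^*\Pi+\Delta\big)(x_i-\bar x).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) We have $X_i-\bar X^\p=\sum_{l=0}^nP_{t_l}Z_l$, where
\[
Z_0=O_0(\xi_i-\bar\xi),\qquad Z_l=\int_{t_{l-1}}^{t_l}O_s(F_1e\,ds+\Sigma_i\,dW_i(s)).
\]
Let $X=\sum_{l\le r}P_{t_l}Z_l$ and let $w$ be its control. The terms with $l>r$ have control zero on $[0,t_{r+1}]$, so $w=u_i-\bar u^\p$ there. Since $X=\sum_{l\le r}Z_l+Lw$, the semigroup property gives $\one_{(t_r,T]}X\in O_{t_r}h+\X_{t_r}$, with
\[
h=S(t_r)(\xi_i-\bar\xi)+\Phi w(t_r)+\int_0^{t_r}S(t_r-s)(F_1e\,ds+\Sigma_i\,dW_i(s))=x_i(t_r)-\bar x^\p(t_r).
\]
Also, $X$ is $\q$-orthogonal to $\X_{t_r}$. Now \eqref{bell} gives \eqref{fb1}. Conversely, \eqref{fb1} determines the controls and states uniquely, one interval after another.

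(ii) Define a bounded operator $\mathcal E_\lambda:\X\to\UU$ by $\mathcal E_\lambda(y,v)=Kv+\Delta y+(R_\lambda B)^*\Pi y$. Consider a path of the form $X=(y,v)=P_sO_sh$. Then $\mathcal E_\lambda X$ vanishes on $[0,s]$. For $s<t<T$, \eqref{bell} and locality give
\[
\langle\Pi(t)y(t),h'\rangle=\q[X,O_th'],\qquad h'\in H.
\]
Let $w\in\UU$ vanish on $[0,s]$. Take $h'=R_\lambda Bw(t)$ and integrate in $t$. Using \eqref{ric} and $\q[X,Lw]=0$, we get
\[
\langle\mathcal E_\lambda X,w\rangle=\q[X,(R_\lambda\Phi w,w)]=\q[X,((R_\lambda-I)\Phi w,0)].
\]
If $p\in\Y$ represents the functional $y'\mapsto\q[X,(y',0)]$, it follows that $|\mathcal E_\lambda X|\le C|(R_\lambda^*-I)p|_\Y$. Hence $\mathcal E_\lambda X\to0$, and $|\mathcal E_\lambda X|\le C|X|$ uniformly for large $\lambda$.

Apply $\mathcal E_\lambda$ under the integrals in \eqref{rule}. Dominated convergence and the It\^o isometry give $\mathcal E_\lambda(x_i-\bar x,u_i-\bar u)\to0$ in $\cM$, which is \eqref{fb2}.
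\end{proof}

\begin{remark}[Bounded Coefficients]\label{rem}
Let $\p=\T$, and start from $h\in H$ at time $t$ with $g=0$ and $\sigma=0$. The proof of Theorem \ref{opt} shows that the optimal pair solves $X=P_tO_th+\Lambda_iX$. By \eqref{diss}, its cost is $\E\,\q(X)-\E\,\q(\Lambda_iX)=\langle\Pi(t)h,h\rangle$. In the setting of \cite{LF}, the Riccati solution represents the same optimal cost, so it equals $\Pi$ up to time reversal. Formula \eqref{fb2} becomes
\[
u_i=\bar u-K^{-1}(B^*\Pi+\Delta)(x_i-\bar x),
\]
which is the feedback law of \cite[Section 4.3]{LF} written around its mean. For unbounded $B$, the continuous rule is defined by \eqref{rule}. We do not claim that \eqref{fb2} alone determines the outcome.
\end{remark}

\begin{lemma}[Error Bounds]\label{err}
If all agents follow the rule $\p$, then for every $i$,
\[
|x^{(N)}-\bar x|^2+|x_i-x_i^\circ|^2+|u_i-u_i^\circ|^2\le C\Big(\frac1N+\omega(\p)\Big).
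\]
\end{lemma}

\begin{proof}
Put $e^\p=\frac1N\sum_ix_i^\p-\bar x$. The $x_i^\circ$ are i.i.d.\ with mean $\bar x$, so Lemma \ref{samp} gives $|e^\p|^2\le C(1/N+\omega(\p))$. The differences $y_i=x_i-x_i^\p$ satisfy $y_i=\cG_i(y_i,\Theta_ie,e)$, with $e=y^{(N)}+e^\p$. This is \eqref{sys} with $z_i=\cG_i(0,\Theta_ie^\p,e^\p)$. Theorem \ref{coup} gives $|y_i|+|e|\le C|e^\p|$, and then $|u_i-u_i^\p|=|\Theta_ie|\le C|e^\p|$. A second use of Lemma \ref{samp} completes the proof.
\end{proof}

\begin{theorem}[$\epsilon$-Nash Equilibrium]\label{main}
Assume A\ref{a1}, A\ref{a2} and A\ref{a3}, and let $\bar x$ be any consistent mean field. There is a constant $C$ such that, for every $N$ and every observation set $\p$, no agent can lower its cost by more than
\[
\epsilon_N=C\Big(\frac1N+\omega(\p)\Big)
\]
by switching from the rule $\p$ to a control in $\cM$ while the others follow the rule. In particular, $\epsilon_N=O(1/N)$ for the continuous rule. The same order holds for the sampled feedback laws \eqref{fb1} along sufficiently fine partitions $\p_N$.
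\end{theorem}

\begin{proof}
Put $\delta=(1/N+\omega(\p))^{1/2}$, and let $(x_i,u_i)$ be the outcome when all agents follow the rule. By symmetry, we may suppose that agent $1$ switches to $u_1+v$, with $v\in\cM$. Let $y_i$ be the resulting change in the state of agent $i$. By Lemma \ref{out}, the $y_i$ solve \eqref{sys} with $\Theta_1$ replaced by zero, $z_1=\cG_1(0,v,0)$, and $z_i=0$ for $i\ne1$. Theorem \ref{coup} gives
\[
|y^{(N)}|\le CN^{-1/2}|v|,\qquad|y_1|\le C|v| .
\]
Let $y=\cG_1(y,v,0)$ be the corresponding change in the limiting problem. Then $y_1-y=\cG_1(y_1-y,0,y^{(N)})$, so $|y_1-y|\le CN^{-1/2}|v|$ by \eqref{single}.

Consider the following elements of $\Ad$:
\[
\Xi=X_1-Y_{x^{(N)}},\qquad\Xi^\circ=X_1^\circ-Y_{\bar x},\qquad Z=(y_1,v)-Y_{y^{(N)}},\qquad Z^\circ=(y,v).
\]
We have just shown that $|Z|\le C|v|$ and $|Z-Z^\circ|\le C\delta|v|$. Lemma \ref{err} gives $|\Xi-\Xi^\circ|\le C\delta$, and $|\Xi^\circ|\le C$. By \eqref{foc} for the observation set $\T$, we have $\E\,\q^0[\Xi^\circ,Z^\circ]=0$. Therefore
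\[
\big|\E\,\q^0[\Xi,Z]\big|\le\big|\E\,\q^0[\Xi-\Xi^\circ,Z]\big|+\big|\E\,\q^0[\Xi^\circ,Z-Z^\circ]\big|\le C\delta|v| .
\]
The cost of agent $1$ thus changes by
\[
2\,\E\,\q^0[\Xi,Z]+\E\,\q^0(Z)\ge-2C\delta|v|+|v|^2\ge-C^2\delta^2 .
\]
Finally, Lemma \ref{samp} gives $\omega(\T)=0$ and provides partitions with $\omega(\p_N)\le1/N$.
\end{proof}

\subsection{Sharpness}

For any $B\in\cL(U,H_{-1})$ and $v\in C^1(\T;U)$, integration by parts shows that $\Phi v\in C(\T;H)$. Costs are therefore defined for such controls even when A\ref{a1} fails.

\begin{theorem}[Necessity of Admissibility]\label{nec}
Let $B\in\cL(U,H_{-1})$ be non-admissible, and let $M=D=E=F_1=F_2=\sigma=0$. For every sufficiently small $T$ there are a deterministic initial state, a rank-one $G$, a rank-one $\widehat F_2$ of arbitrarily small norm, and $c_0>0$ with the following properties. The limiting game has a unique equilibrium, and its control $\bar u$ is of class $C^1$. For every $N$, when all agents use $\bar u$, each can lower its cost by at least $c_0$ with a deterministic $C^1$ control.
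\end{theorem}

\begin{proof}
We identify the dual of $H_{-1}$ with $\mathcal D(A^*)$, so that $B^*\in\cL(\mathcal D(A^*),U)$. Since $B\ne0$, there is a unit vector $\phi\in\mathcal D(A^{*2})$ with $B^*\phi\ne0$. For small $T$ we have $S(T)^*\phi\ne0$, and we choose $\xi_i=\bar\xi$ with $\langle S(T)\bar\xi,\phi\rangle=1$. The function $b(t)=B^*S(T-t)^*\phi$ is of class $C^1$, and $\langle\Phi v(T),\phi\rangle=\langle b,v\rangle_\UU$.

The map $v\mapsto\Phi v(T)\in H$ is unbounded on $C^1(\T;U)$ for the norm of $\UU$, since otherwise $B$ would be admissible by density. By the uniform boundedness principle, there is $h\in H$ such that $v\mapsto\langle\Phi v(T),h\rangle$ is unbounded. We may scale $h$ to be as small as we wish. Set $Gx=\langle x,\phi\rangle\phi$ and $\widehat F_2x=\langle x,h\rangle\phi$.

With $\theta=\langle\bar x(T),h\rangle$, the limiting cost is the expectation of $|u|_\UU^2+(1-\theta+\langle b,u\rangle_\UU)^2$. Its unique minimizer and its minimum are
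\[
\bar u=-\frac{1-\theta}{1+|b|^2}\,b,\qquad J^\circ=\frac{(1-\theta)^2}{1+|b|^2}.
\]
Consistency is equivalent to
\[
(1-\theta)\Big(1-\frac{\langle\Phi b(T),h\rangle}{1+|b|^2}\Big)=1-\langle S(T)\bar\xi,h\rangle .
\]
For small $h$ this equation has a unique solution, and $1-\theta\ge1/2$.

When all $N$ agents use $\bar u$, each pays $J^\circ$. The dynamics are uncoupled, so a deviation leaves the other states unchanged, even if $\bar u$ is implemented by own-state feedback. An agent who switches to a $C^1$ control $v$ pays
\[
|v|^2+\Big(c_N+\langle b,v\rangle-\frac1N\langle\Phi v(T),h\rangle\Big)^2
\]
for a constant $c_N$. The linear functional inside the square is unbounded, so it takes the value $-c_N$ at controls of arbitrarily small norm. The infimum of the cost is therefore zero, and $c_0=1/(8(1+|b|^2))$ has the required property.
\end{proof}

\begin{proposition}[Optimality of the Order]\label{low}
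Consider the scalar game with $T=1$, $dx_i=u_i\,dt+dW_i$, $\E\xi_i=0$, $\E\xi_i^2=1$ and
\[
J_i^{[N]}=\E\int_0^1u_i^2\,dt+\E\big(x_i(1)-x^{(N)}(1)\big)^2 .
\]
If $N\ge2$ and each $u_i\in\cM$ is adapted to $(\xi_i,W_i)$, then some agent can lower its cost by at least $1/(256N)$.
\end{proposition}

\begin{proof}
Put $a=1-1/N$ and $\zeta_i=\E[x_i(1)\mid\xi_i]-\E x_i(1)$. Add to $u_i$ a centered function $v$ of $(\xi_1,\dots,\xi_N)$, constant in time. The cost changes by $2\E[v\eta_i]+(1+a^2)\E v^2$, where
\[
\eta_i=(1+a^2)\zeta_i-\xi_i-\frac aN\sum_{l\ne i}\zeta_l .
\]
The choice $v=-\eta_i/2$ gains at least $\E\eta_i^2/2$. By independence,
\[
\sum_i\E\eta_i^2=\sum_i\Big(\E\big((1+a^2)\zeta_i-\xi_i\big)^2+\frac{a^3}N\,\E\zeta_i^2\Big).
\]
If $\E\zeta_i^2\le1/16$, the first term of the $i$th summand is at least $1/4$. Otherwise the second is at least $1/(128N)$. Hence $\E\eta_i^2\ge1/(128N)$ for some $i$.
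\end{proof}

In this game $\Theta_i=0$, so the bound applies to all the rules of Theorem \ref{main}.

\section{Concluding Remarks}\label{s5}

\subsection{Two Toy Models}

\emph{Lending with delayed repayment.} In the model of \cite{FZ}, the reserve $r_i$ of bank $i$ and its cost are, up to normalization,
\begin{gather*}
dr_i=\big(u_i(t)-u_i(t-\vartheta)\big)dt+\sigma_0\,dW_i,\\
J_i^{[N]}=\E\int_0^T\big(u_i^2+c_1(r_i-r^{(N)})^2\big)dt+c_2\,\E\big(r_i(T)-r^{(N)}(T)\big)^2,
\end{gather*}
with $\vartheta>0$ and $c_1,c_2\ge0$. Take $H=\mathbb R\times L^2(0,\vartheta)$ and $x_i(t)=(r_i(t),u_i(t-\cdot))$. Then
\begin{align*}
S(t)(r,\eta)&=\Big(r-\int_{(\vartheta-t)^+}^{\vartheta}\eta(a)\,da,\ \ \eta(\cdot-t)\one_{\{\cdot>t\}}\Big),\\
\Phi v(t)&=\Big(\int_{(t-\vartheta)^+}^tv(s)\,ds,\ \ v(t-\cdot)\one_{\{\cdot<t\}}\Big).
\end{align*}
These maps form a time-invariant linear control system with bounded input maps on $L^2$. Every such system is generated by a unique admissible $B$ \cite{We}. Here $\beta_t^2=1+\min(t,\vartheta)$, so $\beta_0=1$ and $B$ is unbounded.

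Proposition \ref{feas}(i) and Theorem \ref{main} give a unique mean field and $O(1/N)$-Nash equilibria for every horizon and every delay. The same holds if $\sigma_0$ is replaced by $\sigma_0+\sigma_1r_i+\sigma_2u_i$, with arbitrary real coefficients.

\emph{Boundary control with white noise.} Let $H=V=L^2(0,1)$ and $U=\mathbb R$, and consider
\begin{gather*}
\partial_tx_i=\partial_a^2x_i+\big(\sigma_0+\sigma_1x_i+\sigma_2x^{(N)}\big)\dot W_i,\\
-\partial_ax_i(t,0)=u_i(t)+\nu\int_0^1x^{(N)}(t,a)\,da,\qquad\partial_ax_i(t,1)=0,
\end{gather*}
where the $\dot W_i$ are space-time white noises. The Neumann heat kernel satisfies $p_{2t}(a,a)\le Ct^{-1/2}$ on $(0,T]$. We have $|S(t)\delta_0|^2=p_{2t}(0,0)$, and the operator $w\mapsto S(t)(xw)$ has squared Hilbert--Schmidt norm $\int_0^1x(a)^2p_{2t}(a,a)\,da$. Thus A\ref{a1} and A\ref{a2} hold, with $\alpha=1/4$ and $\beta_0=0$.

There is therefore a unique mean field, with $O(1/N)$-Nash equilibria, for all costs when $T$ is small. If $\nu=\sigma_2=0$ and $\gamma_1=\gamma_2=0$, this is true for every $T$.

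\subsection{A Slight Generalization}

The bound on $S(t)F_1$ in A\ref{a2} makes $F_1$ an admissible control operator with input space $H$. Suppose that only this admissibility is assumed of $F_1$, as is natural when the average acts at the inflow boundary of a transport equation.

Estimate \eqref{basic} remains true, and so does the invertibility of $I-\mathcal V$. In \eqref{path} and \eqref{mean}, read $\int_0^TO_sF_1m\,ds$ as $(\mathcal Vm,0)$. Theorems \ref{coup}, \ref{opt} and \ref{fix} then hold with the same proofs. The proofs of Lemma \ref{err} and Theorem \ref{main}, with $\p=\T$ and $\Theta_i=0$, show that for any consistent mean field the controls $u_i^\circ$ form an $O(1/N)$-Nash equilibrium.

These controls are decentralized in the sense that they depend only on $(\xi_i,W_i)$. We do not know whether the same order can always be reached by own-state feedback for such $F_1$.

\begin{thebibliography}{99}

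\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006) 221--252.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007) 229--260.

\bibitem{LF} H. Liu, D. Firoozi, Hilbert space-valued LQ mean field games: an infinite-dimensional analysis, SIAM J. Control Optim. (2025); arXiv:2403.01012.

\bibitem{CFMS} R. Carmona, J.-P. Fouque, S. M. Mousavi, L.-H. Sun, Systemic risk and stochastic games with delay, J. Optim. Theory Appl. 179 (2018) 366--399.

\bibitem{FZ} J.-P. Fouque, Z. Zhang, Mean field game with delay: a toy model, Risks 6 (2018) 90.

\bibitem{FGG} S. Federico, D. Ghilli, F. Gozzi, Linear-quadratic mean field games in Hilbert spaces, arXiv:2402.14935.

\bibitem{GR} D. Ghilli, M. Ricciardi, Linear quadratic mean field games and master equations in Hilbert spaces with common noise, arXiv:2504.00637.

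\bibitem{LF2} H. Liu, D. Firoozi, Infinite-dimensional LQ mean field games with common noise: small and arbitrary finite time horizons, arXiv:2601.13493.

\bibitem{ANV} E. Abi Jaber, E. Neuman, M. Vo\ss, Equilibrium in functional stochastic games with mean-field interaction, arXiv:2306.05433.

\bibitem{FMP} N. Fontana, M. Martini, H. Pham, Linear-quadratic mean field games with Volterra dynamics, arXiv:2610.37622.

\bibitem{HY} M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168.

\bibitem{Fl} F. Flandoli, Direct solution of a Riccati equation arising in a stochastic control problem with control and observation on the boundary, Appl. Math. Optim. 14 (1986) 107--129.

\bibitem{HLLMT} C. Hafizoglu, I. Lasiecka, T. Levajkovi\'c, H. Mena, A. Tuffaha, The stochastic linear quadratic control problem with singular estimates, SIAM J. Control Optim. 55 (2017) 595--626.

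\bibitem{HT} Y. Hu, S. Tang, Stochastic LQ control and associated Riccati equation of PDEs driven by state- and control-dependent white noise, SIAM J. Control Optim. 60 (2022) 435--457.

\bibitem{WZ} G. Weiss, H. Zwart, An example in linear quadratic optimal control, Systems Control Lett. 33 (1998) 339--349.

\bibitem{FLT} F. Flandoli, I. Lasiecka, R. Triggiani, Algebraic Riccati equations with non-smoothing observation arising in hyperbolic and Euler--Bernoulli boundary control problems, Ann. Mat. Pura Appl. 153 (1988) 307--382.

\bibitem{Wo} W. M. Wonham, On a matrix Riccati equation of stochastic control, SIAM J. Control 6 (1968) 681--697.

\bibitem{Da} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, J. Math. Anal. Appl. 32 (1970) 610--616.

\bibitem{TW} M. Tucsnak, G. Weiss, Observation and Control for Operator Semigroups, Birkh\"auser, 2009.

\bibitem{He} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Mathematics 840, Springer, 1981.

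\bibitem{DZ} G. Da Prato, J. Zabczyk, Stochastic Equations in Infinite Dimensions, 2nd ed., Cambridge University Press, 2014.

\bibitem{We} G. Weiss, Admissibility of unbounded control operators, SIAM J. Control Optim. 27 (1989) 527--545.

\end{thebibliography}

\end{document}
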